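# The Price of Avoiding Collisions in Decentralized Age-of-Information Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age-of-Information (AoI) measures how old the latest delivered update of a source is. We study the model of Prasad, Jain and Moharir, in which $M$ identical sources learn to share $N$ unreliable channels and compete with a round-robin oracle. We fix $M$ and $N$, keep the success probabilities bounded away from zero, and allow a common random seed. For $M\ge4$ we determine, up to constant factors, the minimax AoI regret over $T$ slots when the expected number of collisions is at most $T^{-\beta}$, for each fixed $\beta\ge0$. If $N=M$, it is $T^{\min\{1/2+\beta,1\}}$. If $N>M$, it is $T^{1/2+\beta}$ for $\beta\le1/4$ and $T^{3/4}(\log T)^{1/4}$ for $\beta>1/4$. The lower bounds cover policies that use their AoI or signal through collisions. The threshold of four sources is sharp: for $M\le3$, regret $O(\sqrt T\log^3T)$ is achievable for every $\beta$.

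## I. Introduction

We consider sources that send updates to a monitor over a common pool of channels with unknown success probabilities. Each source sees only its own outcomes, and sources that choose the same channel collide. Prasad, Jain and Moharir [1] introduced this problem and measured regret against an oracle that rotates the sources over the $M$ best channels. They gave a gap-dependent bound of order $\log^2T$ for the DLF policy of [2]. Their simulations also suggest a trade-off between exploration and collisions. They give no lower bound, and their upper bound is uninformative when channels are nearly tied.

We ask how far regret and collisions can be reduced together. For throughput, Bubeck, Budzinski and Sellke [3] showed that there is almost no conflict. Any number of identical players can achieve regret $O(\sqrt{T\log T})$ and, with probability $1-1/T$, never collide. We show that this fails for AoI as soon as there are four sources.

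The reason is that AoI depends on the order in which a source visits the channels. Take one perfect channel and three nearly equal imperfect ones. The worst of the three should be visited just before or just after the perfect one. Only two of the three fit in these places, so the sources must agree on the answer to a close statistical question. Each has its own data, and a disagreement causes a collision. With three sources, all cyclic orders are equally good.

### A. Our Contribution

All results concern fixed $M$ and $N$, a known horizon, and success probabilities bounded away from zero. A common seed is allowed unless stated otherwise.

*Lower bounds for four or more sources:* We bound the worst-case regret of every decentralized policy in terms of its collision probability. A policy that collides with probability at most $1/T$ has regret $\Omega(T)$ if $N=M$ and $\Omega(T^{3/4}\log^{1/4}T)$ if $N>M$.

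*Matching policies:* For every budget of $T^{-\beta}$ expected collisions, we match the lower bound up to a constant factor. For $N>M$, one of our policies is deterministic and collision-free with high probability. It also has regret $O(\log T)$ on each fixed instance whose $M+1$ best channels have distinct success probabilities.

*A threshold at four sources:* For $M\le3$, every such budget permits regret $O(\sqrt T\log^3T)$.

### B. Related Work

Logarithmic AoI regret bounds are known for a single source [4]. Learning with a central scheduler is studied in [5], and recent work treats non-stationary environments [6], [7]. We know of no earlier lower bound on AoI regret under a collision budget.

The closest work concerns collision-free bandits with additive rewards. Bubeck and Budzinski [8] treated two players and three arms, and showed that an extra logarithmic factor is needed in a full-information variant. The general case is in [3]. From these papers we take random decision boundaries, and buffer regions in which neighboring decisions are compatible. Liu and Sellke [9] characterized the gap-dependent guarantees that are possible without communication. Like ours, their lower bound compares nearby instances along a path. In all three works the minimax regret is $\widetilde\Theta(\sqrt T)$. Sending bits through collisions is an idea we take from Boursier and Perchet [10].

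We also use ideas from replicable learning. Randomly shifted rounding, and the method of fixing the seed and locating a decision boundary, appear in Impagliazzo et al. [11]. Replicable bandits are studied in [12]–[14]. At the worst gap, the lower bound in [13] is of order $\sqrt T/\rho$ up to a logarithm, where $\rho$ is the probability that two runs disagree. That bound does not transfer directly, since [3] avoids collisions without paying it. We must show that AoI forces agreement, even among sources that react to their own ages.

## II. Setting

### A. Our System

There are $M\ge2$ sources and $N\ge M$ channels. An instance is a vector $\boldsymbol\mu\in[\mu_0,1]^N$, where $\mu_0\in(0,1/2]$ is fixed. We write $q_n=1-\mu_n$, and $x_{(k)}$ for the $k$-th largest entry of a vector $x$.

In every slot $t$, every source $m$ chooses a channel $k_m(t)$. Among the sources that choose channel $n$, a uniformly random one acquires it. Its update succeeds with probability $\mu_n$, independently of the past, and the other updates fail. A source observes whether it acquired its channel and whether its update succeeded.

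A policy gives each source a rule for choosing channels. The rule may use the source's index, the time, the horizon $T$, its own observations, private randomness, and a common seed $\omega$ that does not depend on the instance. Constants $c,C$ and those hidden in asymptotic notation depend only on $M,N,\mu_0$ and $\beta$. Throughout, $T$ is sufficiently large.

### B. Metric: AoI Regret under a Collision Budget

**Definition 1 (AoI).** Set $a_m(1)=1$. Then $a_m(t+1)=1$ if source $m$ succeeds in slot $t$, and $a_m(t+1)=a_m(t)+1$ otherwise.

**Definition 2 (Round-Robin Oracle).** The *role* of source $m$ in slot $t$ is $\rho_m(t)=((m+t)\bmod M)+1$. An *order* is a permutation $\tau$ of $[M]$. The schedule $\mathrm{RR}_\tau$ gives source $m$ the channel of rank $\tau(\rho_m(t))$, and $\alpha^\tau_m(t)$ is the resulting expected AoI. The oracle is $\mathrm{RR}_{\mathrm{id}}$.

After defining round-robin with a random order, [1] fixes this ranked order, and its policies track it.

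**Definition 3 (Regret and Collision Budget).** The regret of a policy $\mathcal P$ is
$$\mathcal R_{\mathcal P}(T,\boldsymbol\mu)=\sum_{m=1}^M\sum_{t=1}^T\big(\mathbb E[a_m(t)]-\alpha^{\mathrm{id}}_m(t)\big).$$
The policy *meets budget $\delta$* if, on every instance, the expected number of slots in $[1,T]$ with a collision is at most $\delta$. We let $\mathcal R^*(T,\delta)$ be the infimum of $\sup_{\boldsymbol\mu}\mathcal R_{\mathcal P}(T,\boldsymbol\mu)$ over such policies.

Regret and expected collisions are continuous in $\boldsymbol\mu$. Restricting to distinct success probabilities below one therefore leaves $\mathcal R^*$ unchanged.

## III. Analytical Results

In this section we state our results. The policies are described in Section IV, and the proofs are in Section V.

### A. Four or More Sources

**Theorem 1 (Regret–Collision Trade-off).** *Fix $N\ge M\ge4$ and $\beta\ge0$. Then*
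$$\mathcal R^*(T,T^{-\beta})=\begin{cases}\Theta\big(T^{\min\{1/2+\beta,\,1\}}\big)&N=M,\\[2pt] \Theta\big(T^{1/2+\beta}\big)&N>M,\ \beta\le1/4,\\[2pt] \Theta\big(T^{3/4}\log^{1/4}T\big)&N>M,\ \beta>1/4.\end{cases}$$
*With no budget, the minimax regret is $\Theta(\sqrt T)$. The lower bounds need only that the probability of ever colliding is at most $T^{-\beta}$ on every instance.*

Thus one expected collision is as useful as any number. Smaller budgets multiply the regret by their reciprocal, until it becomes cheaper to use a spare channel or to stop learning. Without a common seed, a small constant budget already forces the largest exponent.

**Theorem 2 (No Common Seed).** *Fix $N\ge M\ge4$. Consider a policy that uses only private randomness and, on every instance, collides with probability at most $1/(60M)$. Its worst-case regret is $\Omega(T)$ if $N=M$ and $\Omega(T^{3/4})$ if $N>M$.*

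The last rate in Theorem 1 can be attained without randomness.

**Theorem 3 (Performance of DLB).** *Fix $N>M$ and $\beta\ge0$, and let $\Delta=\min_{k\le M}(\mu_{(k)}-\mu_{(k+1)})$. The deterministic policy DLB (Algorithm 2) meets budget $T^{-\beta}$ and has regret*
$$O\big(\min\{T^{3/4}\log^{1/4}T,\ \Delta^{-3}\log T\}\big).$$

Compared with the $\Delta^{-2}\log^2T$ form of the bound in [1], this saves a factor $\log T$ and loses a factor $1/\Delta$.

The rates in Theorem 1 are not caused by a poor choice of oracle. On our hard instances, no decentralized policy beats the oracle by more than $1$, even if it knows $\boldsymbol\mu$ (Lemma 2). The ranked order can also be replaced by the best one.

**Corollary 1 (Best Cyclic Order).** *Theorems 1 and 2 remain true if the oracle uses, on each instance, the order $\tau$ of least cumulative expected AoI.*

### B. At Most Three Sources

**Theorem 4 (Two or Three Sources).** *Fix $M\in\{2,3\}$ and $\beta\ge0$. If $N=M$, a fixed schedule has zero regret and no collisions. For fixed $N>M$,*
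$$c\sqrt T\le\mathcal R^*(T,T^{-\beta})\le C\sqrt T\log^3T.$$

## IV. Our Policies

### A. Plans, Rounding and Paths

A *plan* is a list $\pi=(\pi_1,\dots,\pi_s)$ of $s\ge M$ distinct channels. A *frame* consists of $N$ rounds of $M$ slots. In round $u$, a source that follows $\pi$ and has role $k$ chooses $\pi_k$ if $k<M$, and $\pi_{\min\{M+u-1,s\}}$ if $k=M$. Following $\pi$ *in order $\tau$* means replacing $k$ by $\tau(k)$. Sources that follow the same plan in the same order do not collide, and each samples every listed channel in every frame. A plan is *$\varepsilon$-accurate* if $\mu_{\pi_k}\ge\mu_{(\min\{k,M\})}-\varepsilon$ for all $k$.

Let $x$ be a vector of estimates for at least $M$ channels. Given a width $w>0$ and a shift $\xi\in[0,1)$, put $z_n=\lfloor x_n/w+\xi\rfloor$. The plan $\Pi_{w,\xi}(x)$ lists the channels with $z_n\ge z_{(M)}-5$ by decreasing $z_n$, breaking ties by label. The following properties are immediate.

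- **(P1)** Channel $n$ is kept if $x_n\ge x_{(M)}-5w$, and dropped if $x_n\le x_{(M)}-6w$.
- **(P2)** The $k$-th listed channel has estimate at least $x_{(\min\{k,M\})}-6w$.

An *assignment* is a vector of $M$ distinct channels, one for each source. Let $y,y'$ be assignments within a set $S$ of more than $M$ channels. We join them by a *path* $y=y^0,y^1,\dots,y^{2M}=y'$ that takes two steps for each $m=1,\dots,M$. First, if another source holds $y'_m$, it moves to the lowest vacant channel of $S$. Second, source $m$ moves to $y'_m$. A source that holds its own target is never displaced, so:

- **(P3)** Each $y^l$ is an assignment within $S$, and sources with $y_m=y'_m$ never move. Consecutive assignments differ in at most one entry, so sources whose indices $l$ differ by at most one do not collide.

### B. A Policy that Repairs Disagreements

In our first policy the sources round their estimates with a common shift, so they usually compute the same plan. They then compare their plans with that of source 1, in a way that causes collisions only if the plans differ. Encode plans by $\gamma=N\lceil\log_2(N+1)\rceil$ bits, reading invalid strings as $(1,\dots,N)$.

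> **Algorithm 1: Distributed Learning with Repair (DLR), for budget $\delta$**
>
> Set $w_j=28\gamma MN\delta^{-1}T^{1/4}2^{-3j/4}$. Draw independent uniform shifts $\xi_j$ from the common seed. Start with the plan $(1,\dots,N)$. In stage $j=1,2,\dots$:
>
> 1. Follow the plan for $2^j$ frames. For each listed channel, let $x_n$ be the mean of its first outcome in each frame.
> 2. Replace the plan by $\Pi_{w_j,\xi_j}(x)$.
> 3. For each $m\ge2$ and each bit of the plan, spend $\lceil3\log_2T\rceil$ slots as follows. Source 1, with bit $v$, chooses channel $1+v$. Source $m$, with bit $v'$, chooses channel $2-v'$, and flips $v'$ if it fails to acquire the channel. The other sources occupy channels $3,\dots,M$ in index order.

### C. Policies that Avoid Collisions

The next two policies require $N>M$. Put $\Lambda=(\beta+2)\log T$. In the first, a source whose estimate is near a decision boundary retreats toward a default assignment. Balls are closed and taken in the maximum norm.

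> **Algorithm 2: Distributed Learning with Buffers (DLB)**
>
> Set $w_j=2^{-j}$, $K_j=4N2^j$ and $\sigma_j=w_j/(10MK_j)$. Follow $(1,\dots,N)$ for $\lceil\Lambda/\sigma_0^2\rceil$ frames.
>
> At the start of stage $j=0,1,\dots$, let $x\in\mathbb R^N$ hold the source's empirical means over all slots in which it acquired a channel. For each $\xi\in\{0,1/K_j,\dots,1-1/K_j\}$, run a block of $\lceil2\Lambda/(K_j\sigma_{j+1}^2)\rceil$ frames:
>
> 1. Let the *level* $l$ be the largest integer in $[0,2M]$ such that $\Pi_{w_j,\xi}$ is constant on the ball of radius $2l\sigma_j$ around $x$.
> 2. In each slot, form the path within $[N]$ from $(1,\dots,M)$ to the assignment prescribed by $\Pi_{w_j,\xi}(x)$. Choose the source's own entry of $y^l$.

For $M\le3$ the order is irrelevant, so clearly good channels can stay in place while the others are exchanged.

> **Algorithm 3: Distributed Learning with Gradual Handover (DLG), for $M\le3$**
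>
> Set $J=\lceil\log_2T\rceil$, $w_i=2^{-i}$ and $\sigma_s=\big(\frac{J-1}{J+1}\big)^s$. Draw independent uniform shifts $\xi_i$ from the common seed. Stage $s=1,2,\dots$ has $\lceil\Lambda/\sigma_s^2\rceil$ frames. Start with $i=0$, $\pi^0=(1,\dots,N)$ and $\tau^0=\mathrm{id}$.
>
> 1. *Wait.* Follow $\pi^i$ in order $\tau^i$ for the current stage $s$. Compute means $x_n$ from the first outcome of each listed channel in each of its frames. If $i=J$ or $\pi^i$ has only $M$ channels, keep waiting forever.
> 2. *Test.* If some $x_n$ is at distance less than $J\sigma_s$ from the grid $w_{i+1}(\mathbb Z-\xi_{i+1})$, return to step 1.
> 3. Set $\pi^{i+1}=\Pi_{w_{i+1},\xi_{i+1}}(x)$. Let $\tau^{i+1}$ be the lexicographically first order that preserves the role of every channel lying in the first $M-1$ positions of both plans.
> 4. *Hand over.* In each slot of stage $s+l$, for $l=1,\dots,2M$, form the path from the old prescribed assignment to the new one, within the channels of $\pi^i$. Choose the source's own entry of $y^l$. Then increase $i$ and return to step 1.

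## V. Proofs

### A. Proof of the Lower Bounds in Theorems 1 and 2

We first define the hard instances. Lemma 1 shows that a source gains little by reacting to its outcomes. Lemma 2 then bounds the regret in terms of the order in which channels are visited. Lemma 3 shows that the sources cannot cheaply agree on this order.

A *window* is an interval of slots in $[1,T-1]$. Let $F_m(W)$ be the event that source $m$ has no success in $W$. Then
$$\sum_{t=1}^Ta_m(t)=T+\sum_W\mathbf 1_{F_m(W)}.\tag{1}$$

Put $\eta=1/(40M^3)$ and $r_0=\eta^M/(2M+1)$. For $i\in\{2,3,4\}$ and $0\le r\le r_0$, define the instance $\nu(i,r)$ by
$$q_1=0,\qquad q_i=\eta+r,\qquad q_n=\eta\ \ (2\le n\le M,\ n\ne i),\qquad q_n=\tfrac12\ \ (n>M).$$
Under the oracle, in a window of length $\ell<M$, exactly $M-\ell$ sources avoid channel 1. Exactly one of them visits the channel of rank $M$. The oracle's value of $\sum_m\mathbb P(F_m(W))$ is therefore
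$$b_\ell=(M-\ell)\eta^\ell+r\eta^{\ell-1}\quad(\ell<M),\qquad b_\ell=0\quad(\ell\ge M).$$
By (1), every policy satisfies
$$\mathcal R_{\mathcal P}\ge\sum_{|W|\le M}\Big(\sum_m\mathbb P(F_m(W))-b_{|W|}\Big).\tag{2}$$

A slot is *good* if the choices in it form a permutation of $[M]$, and *bad* otherwise. A window is good if all its slots are good.

We generate outcomes from independent uniform variables $U_m(t)$: a source that acquires channel $n$ fails if $U_m(t)<q_n$. The *solo run* of a source from a given slot is what its rule does from then on if it always acquires its channel. The true choices equal the solo choices up to and including the first subsequent collision.

**Lemma 1 (Limited Gain from Adaptivity).** *Let $W$ be a window of length $\ell\in[2,M]$, let $G$ be the event that it is good, and put $Q_m(W)=\prod_{t\in W}q_{k_m(t)}$. On $\nu(i,r)$, every policy satisfies*
$$\mathbb P(F_m(W))\ge\mathbb E[Q_m(W)\mathbf 1_G]-4\eta\,\mathbb P(G^c).$$

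*Proof.* Condition on all the randomness of the policy and on the history before $W$. The solo runs over $W$ are then independent. They determine $G$, and on $G$ they equal the true run.

Let $H=\{2,\dots,M\}$. Give source $m$ the feedback "acquired and failed" until $W$ ends or the source chooses a channel outside $H$. This produces a deterministic sequence of choices $n_1,\dots,n_p$. Put $Q^*=\prod_uq_{n_u}$ if $p=\ell$ and $n_p\in H$, and $Q^*=0$ otherwise.

Let $D$ be the event that the solo run of $m$ stays in $H$ and fails throughout $W$. Then $\mathbb P(D)=Q^*$. The event $D$ requires $U_m(t)<2\eta$ in the last slot $t$ of $W$, and this variable is independent of $G$. Hence
$$\mathbb P(F_m(W))\ge\mathbb P(D\cap G)\ge Q^*-2\eta\,\mathbb P(G^c).\tag{3}$$

Let $A$ be the event that the solo choices of $m$ begin with $n_1,\dots,n_p$. Then $\mathbb P(A)\ge\eta^{\ell-1}$. On $A\cap G$ we have $Q_m(W)=Q^*$, because there a choice outside $H$ must be channel 1.

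Let $Z$ be the event that the other solo runs occupy $M-1$ distinct channels of $[M]$ in each slot of $W$, and that the sequence of vacant channels does not begin with $n_1,\dots,n_p$. Then $G\setminus A\subseteq Z$ and $Z\cap A\subseteq G^c$. Since $Z$ and $A$ are independent,
$$\mathbb P(G\setminus A)\le\mathbb P(Z)\le\eta^{1-\ell}\,\mathbb P(G^c).$$
On $G$ we have $Q_m(W)\le(\eta+r)^\ell\le2\eta^\ell$. It follows that $\mathbb E[Q_m(W)\mathbf 1_G]\le Q^*+2\eta\,\mathbb P(G^c)$. Combine this with (3) and remove the conditioning. ∎

Channel $i$ is *well placed* at $t\in[2,T-2]$ if slots $t-1,t,t+1$ are good and the user of channel $i$ in slot $t$ uses channel 1 in slot $t-1$ or $t+1$. Otherwise it is *misplaced*. At most two channels are well placed at $t$, so **one of the channels $2,3,4$ is always misplaced**. Let $L_i$ count the slots at which $i$ is misplaced, and let $B$ count the bad slots in $[1,T-1]$.

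**Lemma 2 (Cost of a Wrong Order).** *On $\nu(i,r)$, every policy satisfies*
$$\mathcal R_{\mathcal P}+1\ge\tfrac1{10}\mathbb E[B]+\eta r\,\mathbb E[L_i].$$

*Proof.* Given the choices, the expected number of failures in a good slot is $b_1$. In a bad slot, some channel of $[M]$ is unused and is at best replaced by a channel of success probability $1/2$. The expected number of failures is then at least $b_1+1/4$. So windows of length one contribute at least $\mathbb E[B]/4$ to (2).

Each slot lies in at most $M^2$ windows with lengths in $[2,M]$, and $b_\ell\le M\eta$ for these lengths. Since $5\eta M^3=1/8$, Lemma 1 gives
$$\mathcal R_{\mathcal P}\ge\tfrac18\mathbb E[B]+\mathbb E[\Psi],\qquad\Psi=\sum_{\substack{W\text{ good}\\2\le|W|\le M}}\Big(\sum_mQ_m(W)-b_{|W|}\Big).\tag{4}$$

We bound $\Psi$ on each sample path. Let $Y$ count the good windows of length $M$ in which some source avoids channel 1. Let $V_\ell$ count the pairs $(W,t)$ such that $W$ is good, $|W|=\ell$, $t\in W$, and the user of channel $i$ at $t$ avoids channel 1 throughout $W$.

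In a good window of length $\ell$, at least $M-\ell$ sources avoid channel 1. If such a source visits channel $i$ a total of $v$ times, then $Q_m(W)\ge\eta^\ell+vr\eta^{\ell-1}$. There are at most $T$ windows of each length, so
$$\Psi\ge\eta^MY+r\sum_{\ell=2}^{M-1}\eta^{\ell-1}(V_\ell-T).\tag{5}$$

Call $t\in[1,T]$ *regular* if $[t-M,t+M]$ is a good window and every source uses channel 1 in each of its subwindows of length $M$. The number $I$ of other slots satisfies $I\le(2M+1)(B+Y+1)$.

Around a regular slot $t$, each source uses channel 1 exactly every $M$ slots. The user of channel $i$ at $t$ therefore avoids channel 1 during $M-1$ consecutive good slots that include $t$. Thus $t$ contributes at least one pair to each $V_\ell$ in (5). If $i$ is misplaced at $t$, it contributes two pairs to $V_2$. Hence $V_\ell\ge T-I$ and $V_2\ge T+L_i-2I$, and (5) yields
$$\Psi\ge\eta^MY+\eta rL_i-rI\ge\eta rL_i-\eta^M(B+1).$$
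The last step uses $r\le r_0$. Substituting in (4) and using $\eta^M\le1/40$ proves the lemma. ∎

**Lemma 3 (Cost of Agreement).** *Let $\lambda>0$, $h=\sqrt{\eta\lambda/(2T)}$ and $\kappa=e^{-2\lambda}/(8M)$. Let $K\ge1$ be an integer with $Kh\le r_0$. Suppose that a policy collides with probability at most $\delta$ on every instance. Suppose also that $8K\delta\le\kappa$, or that there is no common seed and $\delta<\kappa$. Then its worst-case regret $\bar R$ satisfies*
$$\bar R+1\ge c\min\{T/K,\ K\sqrt{\lambda T}\}.$$
*If $N=M$, then $\bar R+1\ge cK\sqrt{\lambda T}$.*

*Proof.* Consider the instances $\nu(i,kh)$ with $i\in\{2,3,4\}$ and $0\le k\le K$. They form three paths with a common endpoint, and there are at most $4K$ of them. Call a seed *safe* if, given that seed, the collision probability is below $\kappa$ on all these instances. By Markov's inequality, a seed is safe with probability at least $1/2$. Without a common seed, safety holds by assumption.

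Condition on a safe seed and fix $t\in[2,T-2]$. We claim that one of the following holds:

- (a) On one of these instances, with probability at least $1/(8M)$, one of the slots $t-1,t,t+1$ is bad.
- (b) For some $i$, on $\nu(i,Kh)$, channel $i$ is misplaced at $t$ with probability at least $1/2$.

Suppose that (a) fails. Let $X_m$ be the three choices in these slots of the solo run of source $m$ from slot 1. The $X_m$ are independent. On each instance, the pattern $X=(X_m)_m$ is good with probability greater than $1-1/(8M)-\kappa\ge1-1/(4M)$. Given the other entries, at most one value of $X_m$ makes $X$ good. So each $X_m$ takes some value $x_m$ with probability greater than $1-1/(4M)$. The pattern $x=(x_m)_m$ has probability greater than $3/4$, and is therefore good.

Suppose that neighboring instances $\nu,\nu'$ have patterns $x\ne x'$. Both patterns are good, so there are sources $m\ne m'$ such that $x_m$ and $x'_{m'}$ use the same channel in some slot. The Bernoulli divergence satisfies $\mathrm{kl}(q',q)\le(q'-q)^2/(q(1-q))$. By the chain rule, the divergence between the laws of a solo run under $\nu'$ and $\nu$ is at most $2Th^2/\eta=\lambda$. Data processing and the inequality $\mathrm{kl}(p',p)\ge p'\log(1/p)-\log2$ give
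$$\mathbb P_\nu(X_{m'}=x'_{m'})\ge e^{-2\lambda}/4.$$
By independence, the solo runs collide under $\nu$ with probability at least $e^{-2\lambda}/8$. Their first collision also occurs in the true run, which contradicts safety.

All the instances therefore share one pattern $x$. It misplaces some $i\in\{2,3,4\}$. On $\nu(i,Kh)$, the true run shows this pattern with probability at least $3/4-\kappa\ge1/2$. So (b) holds, and the claim is proved.

Sum the claim over $t$, average over safe seeds, and apply Lemma 2:
$$\frac{T-3}2\le24M\sum_\nu\mathbb E_\nu[B]+2\sum_{i=2}^4\mathbb E_{\nu(i,Kh)}[L_i]\le\Big(960MK+\frac6{\eta Kh}\Big)(\bar R+1).$$
This is the first bound. If $N=M$, every bad slot has a collision. Then (a) is impossible for a safe seed, and the term $960MK$ can be dropped. ∎

*Proof of the lower bounds in Theorem 1.* Apply Lemma 3 with $\delta=T^{-\beta}$ and a small constant $c'$.

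- If $N=M$ and $\beta>0$, take $\lambda=1$ and $K=\lfloor c'T^{\min\{\beta,1/2\}}\rfloor$.
- If $N>M$ and $0<\beta\le1/4$, take $\lambda=1$ and $K=\lfloor c'T^\beta\rfloor$.
- If $N>M$ and $\beta>1/4$, take $\lambda=\frac14(\beta-\frac14)\log T$ and $K=\lfloor(T/\log T)^{1/4}\rfloor$.

In each case $Kh\le r_0$ and $8K\delta\le\kappa$ for large $T$, and the stated bound follows.

It remains to prove the bound $\Omega(\sqrt T)$ with no budget, which also covers $\beta=0$. On the instance with $r=0$, some $i$ has $\mathbb E[L_i]\ge(T-3)/3$. Define $h$ as in Lemma 3 with $\lambda=1/18$. Channel $i$ yields at most one outcome per slot, so the laws of the full history under $\nu(i,0)$ and $\nu(i,h)$ have divergence at most $\lambda$. By Pinsker's inequality, their total variation distance is at most $1/6$. Hence $\mathbb E_{\nu(i,h)}[L_i]\ge(T-3)/6$, and Lemma 2 gives the bound. ∎

*Proof of Theorem 2.* Take $\lambda=1$ in Lemma 3, so that $1/(60M)<\kappa$. Use $K=\lfloor c'\sqrt T\rfloor$ if $N=M$, and $K=\lfloor T^{1/4}\rfloor$ if $N>M$. ∎

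### B. Proof of Theorem 3 and the Upper Bounds in Theorem 1

We first convert losses in success probability into AoI. Let $p_m(t)$ be the success probability of source $m$ given the choices in slot $t$. The *shortfall* of this slot relative to an order $\tau$ is
$$\varepsilon(t)=\max_m\big(\mu_{(\tau(\rho_m(t)))}-p_m(t)\big)_+ .$$
We take $\tau=\mathrm{id}$ unless stated otherwise. When all sources follow the same $\varepsilon$-accurate plan, the shortfall is at most $\varepsilon$.

**Lemma 4 (From Shortfall to AoI).** *Let $\mathcal T$ be a fixed interval of slots. Suppose that the choices in $\mathcal T$ and the order $\tau$ are determined by the instance, the seed and the history before $\mathcal T$. Then*
$$\mathbb E\sum_{t\in\mathcal T}\sum_m\big(a_m(t)-\alpha_m^\tau(t)\big)\le C\Big(1+\mathbb E\sum_{t\in\mathcal T}\varepsilon(t)\Big).$$
*Moreover, $\mathbb E[a_m(t)]\le M/\mu_0$ under every policy.*

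*Proof.* The second statement holds because $p_m(t)\ge\mu_0/M$. For the first, condition on the seed and the earlier history, and let $d(t)$ be the conditional mean of $a_m(t)-\alpha^\tau_m(t)$. For $t\in\mathcal T$,
$$d(t+1)=(1-p_m(t))\,d(t)+\big(\mu_{(\tau(\rho_m(t)))}-p_m(t)\big)\alpha_m^\tau(t).$$
Since $\alpha^\tau_m(t)\le1/\mu_0$, we get $d(t+1)_+\le(1-\mu_0/M)\,d(t)_++\varepsilon(t)/\mu_0$. Sum over $\mathcal T$, and bound the initial value by the second statement. ∎

**Lemma 5 (Performance of DLR).** *For $T^{-1/2}\le\delta\le1$, DLR meets budget $\delta$ and has regret $O(\sqrt T/\delta)$.*

*Proof.* Only stages with $2^j\le T$ reach step 2, and sums below run over these stages.

In step 3, equal bits cause no collision. Unequal bits cause collisions until source $m$ first loses one, which takes at most two collisions on average. A bit stays wrong with probability at most $T^{-3}$. Failed repairs thus add only $O(T^{-2}\log T)$ to the expected collisions and to the expected total shortfall. Below we count a stage only if no earlier repair has failed. All sources then share a plan, and given the past, each $x_n$ is a mean of $2^j$ independent samples.

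*Collisions.* Two sources' estimates of a channel differ by at most $2^{-j/2}$ on average. The shift $\xi_j$ is independent of them, so they round differently with probability at most $2^{-j/2}/w_j$. The expected number of collisions is at most
$$\sum_j\frac{2\gamma MN\,2^{-j/2}}{w_j}=\frac\delta{14}\sum_j(2^j/T)^{1/4}\le\frac\delta2.$$

*Accuracy.* Let $e_j$ be the largest estimation error of source 1 in stage $j$, and put $g_j=(2e_j-w_j)_+$. If channel $n$ is dropped, then by (P1) there are $M$ kept channels with means at least $\mu_n-g_j$. So for each $k\le M$, the $k$-th largest mean among listed channels falls by at most $g_j$ in this stage. By (P2), the new plan is $(7w_j+\sum_{j'\le j}g_{j'})$-accurate.

A mean of $n$ Bernoulli samples has fourth central moment at most $n^{-2}$. Hence
$$\mathbb E[g_j]\le\frac{\mathbb E[(2e_j)^4]}{w_j^3}\le\frac{16N4^{-j}}{w_j^3}=O(2^{j/4}T^{-3/4}).$$
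The repairs take $O(\log^2T)$ slots in total. Applying Lemma 4 to step 1 of each stage bounds the regret by
$$O\Big(\log^2T+\sum_j2^jw_j+T\sum_j\mathbb E[g_j]\Big)=O(\sqrt T/\delta).\qquad∎$$

*Proof of Theorem 3.* Consider the event that, for every source, channel $n$ and $s\le T$, the mean of the first $s$ samples is within $\sqrt{\Lambda/s}$ of $\mu_n$. By Hoeffding's inequality it fails with probability at most $2MNT^{-2\beta-3}$. Its complement adds $o(T^{-\beta})$ to the expected collisions and total shortfall, so we work on this event.

Call channel $n$ *near* at stage $j$ if $\mu_n\ge\mu_{(M)}-10w_j$, and *far* otherwise. We show by induction that no collision occurs, and that each source starts stage $j$ with at least $\Lambda/\sigma_j^2$ samples of every near channel. The initial frames give this for $j=0$.

*Far channels do not affect decisions.* A far channel $n$ was last near at some stage $j'<j$. Its estimation error is at most $\sigma_{j'}\le w_{j'+1}$, so both $x_n$ and $\mu_n$ are below $\mu_{(M)}-9w_j$. Perturb $x$ by at most $w_j$. The far entries stay below $\mu_{(M)}-8w_j$, while the entries of the $M$ best channels are at least $\mu_{(M)}-2w_j$. By (P1), the far channels are dropped, and their values do not affect the plan.

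Since $4M\sigma_j\le w_j$, replacing each far entry $x_n$ by $\mu_n$ changes neither the plan nor the level. We may therefore assume that every source's vector is within $\sigma_j$ of $\boldsymbol\mu$.

*No collisions.* The vectors of any two sources are within $2\sigma_j$ of each other. If some source has level $l\ge1$, then all sources have its plan and have level at least $l-1$. Otherwise all use the default assignment. By (P3) there is no collision.

*Most blocks are accurate.* Call a block *clean* if $\Pi_{w_j,\xi}$ is constant on the ball of radius $(4M+1)\sigma_j$ around $\boldsymbol\mu$. In a clean block all sources have level $2M$ and follow $\Pi_{w_j,\xi}(\boldsymbol\mu)$. This plan is $6w_j$-accurate by (P2). By (P1), it contains every channel that is near at stage $j+1$.

If a block is not clean, some $\mu_n/w_j+\xi$ is within $1/(2K_j)$ of an integer. This holds for at most $2N$ shifts, which is a fraction $2^{-j-1}$ of them. At least half of the blocks are therefore clean, and they supply the samples that complete the induction.

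*Regret.* Stage $j$ has $\Theta(\Lambda16^j)$ slots, so its total shortfall is $O(\Lambda8^j)$. Every stage that starts by slot $T$ has $\Lambda16^j=O(T)$. Applying Lemma 4 to each stage gives regret $O(T^{3/4}\Lambda^{1/4})$.

If $8w_j\le\Delta$, every vector within $w_j$ of $\boldsymbol\mu$ yields the plan that lists exactly the $M$ best channels in ranked order. All blocks are then clean and have zero shortfall. The earlier stages contribute $O(\Lambda/\Delta^3)$, and there are $O(\log T)$ stages in all. ∎

*Proof of the upper bounds in Theorem 1.* Lemma 5 gives $O(T^{1/2+\beta})$ for $\beta\le1/2$. Theorem 3 covers $N>M$ and $\beta>1/4$. A fixed plan never collides and has regret $O(T)$, which covers the remaining case. ∎

*Proof of Corollary 1.* A better oracle only increases the regret, so the lower bounds persist.

Let $\Gamma_\tau(v)$ be the limit of $\sum_m\alpha_m^\tau(t)$ when rank $k$ has success probability $v_k$. The convergence is geometric, and $\Gamma_\tau$ is Lipschitz on $[\mu_0,1]^M$. Extend $\Pi_{w,\xi}$ to output also the first order that minimizes $\Gamma_\tau$ at the rounded values $(w(z_{(k)}-\xi))_{k\le M}$, clipped to $[\mu_0,1]$. The sources follow their plans in this order. In DLR, enlarge $\gamma$ so that the order is repaired with the plan.

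The output is still determined by the shift and the rounded values of the kept channels, so the collision arguments are unchanged. The rounded values are within $2w_j+\sum_{j'\le j}g_{j'}$ of $(\mu_{(k)})_{k\le M}$ in DLR, and within $w_j$ in clean blocks of DLB. The excess of $\Gamma_\tau$ over its minimum thus has the order of the shortfall bound already used. For DLB, apply Lemma 4 to each of the $O(T^{1/4})$ blocks. The upper bounds follow. ∎

### C. Proof of Theorem 4

For each window length, $\sum_m\alpha_m^\tau(t)$ contains the products of failure probabilities from all $M$ starting points of the cycle. It is therefore unchanged by rotating or reversing the order. For $M\le3$ these operations give all orders. This proves the case $N=M$, by following $(1,\dots,M)$. It also lets us choose $\tau$ freely in each use of Lemma 4. Now let $N>M$.

*Lower bound.* Give channels $1,\dots,M+1$ success probability $3/4$, and the others $1/2$. For some $i\le M+1$, source 1 chooses $i$ or a channel above $M+1$ in at least $(T-1)/(M+1)$ of the first $T-1$ slots on average. Lower $\mu_i$ by $h=c'/\sqrt T$. For small $c'$, Pinsker's inequality shows that this average remains $\Omega(T)$.

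The oracle still succeeds with probability $3/4$ in every slot, and no policy can do better. So every window in (1) contributes nonnegative regret. Windows of length one contribute $\Omega(hT)=\Omega(\sqrt T)$.

*Upper bound.* We analyze DLG. The choices in each stage are fixed at its start. By Hoeffding's inequality, except with probability $2MNT^{-2\beta-3}$, all estimates from every collision-free stage $s$ have error at most $\sigma_s$. As before, we work on this event.

Define ideal plans by starting from $\pi^0$ and applying $\Pi_{w_i,\xi_i}$ to the true means of the channels in $\pi^{i-1}$. Each ideal plan $\pi^i$ contains the $M$ best channels and is $6w_i$-accurate. Let $u_i$ be the least distance from a mean in $\pi^{i-1}$ to the grid $w_i(\mathbb Z-\xi_i)$. Consider a source that tests for $\pi^i$ after a collision-free stage $s$.

- If it passes, it computes the ideal plan, and $u_i\ge(J-1)\sigma_s$.
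- If $u_i\ge(J+1)\sigma_s$, it passes.

*No collisions.* Give a source position $(2M+1)i$ while it waits with $\pi^i$, and position $(2M+1)i+l$ in the $l$-th stage of the next handover. We claim that positions always differ by at most one. By (P3), this excludes collisions.

A position rises by at most one per stage, so it suffices to show that a lagging source always advances. During a handover this is automatic. If it is waiting in stage $s$, another source passed the same test after a stage $s'<s$. Then
$$u_{i+1}\ge(J-1)\sigma_{s'}\ge(J+1)\sigma_s,$$
so the lagging source passes too. The claim follows by induction on $s$.

*Shortfall.* Say that a stage has *index* $i$ if the least position lies in $[(2M+1)i,(2M+1)i+2M]$. In such a stage, call channel $n$ *high* if $\mu_n\ge\mu_{(M)}+w_i$. No channel is high when $i=0$. High channels lie in the first $M-1$ positions of $\pi^i$, and of $\pi^{i+1}$ if there is a handover. By step 3 and (P3), they keep their roles throughout the stage.

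Choose $\tau$ so that $\mathrm{RR}_\tau$ gives the high channels these roles. In every other role, $\mathrm{RR}_\tau$ has success probability below $\mu_{(M)}+w_i$, while DLG has at least $\mu_{(M)}-6w_i$. The shortfall is therefore at most $7w_i$. If $\pi^i$ has only $M$ channels, a suitable $\tau$ makes it zero.

*Duration.* Let $1\le i\le J$, and suppose that $\pi^{i-1}$ has more than $M$ channels. Put $v=\min_{i'\le i}u_{i'}$, and let $s^*$ be the first stage with $(J+1)\sigma_{s^*}\le v$. From then on all tests for $\pi^1,\dots,\pi^i$ pass, so the index reaches $i$ by stage $s^*+(2M+1)J$.

Over these additional stages, $\sigma_s$ changes by a bounded factor. Also $\sigma_{s^*}=\Omega(v/J)$, and the first $s$ stages take $O(J\Lambda/\sigma_s^2)$ slots. The index therefore reaches $i$ within $O(J^4/v^2)$ slots.

The widths decrease geometrically and $w_JT\le1$. Hence the total shortfall is at most
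$$C+C\sum_{i=1}^Jw_i\min\{T,\ J^4/u_i^2\}.$$
Since $\xi_i$ is uniform, $\mathbb P(u_i\le y)\le2Ny/w_i$. It follows that
$$\mathbb E\min\{T,J^4/u_i^2\}\le\int_0^T\frac{2NJ^2}{w_i\sqrt y}\,dy=\frac{4NJ^2\sqrt T}{w_i}.$$
There are $O(J^2)$ stages, so Lemma 4 gives regret $O(J^3\sqrt T)$. ∎

## VI. Conclusion

For fixed $N\ge M\ge4$, with a common seed and success probabilities bounded away from zero, we found the order of the minimax AoI regret under every collision budget $T^{-\beta}$. Avoiding collisions costs a power of $T$, because identical sources must agree on the order in which they visit the channels. With at most three sources, the cost is at most polylogarithmic. Our constants are not optimized, and the lower bounds need horizons that grow quickly with $M$. The dependence on $M$, $N$ and $\mu_0$, and the exact logarithmic factor for $M\le3$, remain open.

## References

[1] A. Prasad, V. Jain, and S. Moharir, "Decentralized age-of-information bandits," arXiv:2009.12961, 2020.

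[2] Y. Gai and B. Krishnamachari, "Distributed stochastic online learning policies for opportunistic spectrum access," *IEEE Trans. Signal Processing*, vol. 62, no. 23, pp. 6184–6193, 2014.

[3] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," arXiv:2011.03896, 2020.

[4] S. Fatale, K. Bhandari, U. Narula, S. Moharir, and M. K. Hanawal, "Regret of age-of-information bandits," arXiv:2001.09317, 2020.

[5] E. U. Atay, I. Kadota, and E. Modiano, "Aging bandits: Regret analysis and order-optimal learning algorithm for wireless networks with stochastic arrivals," arXiv:2012.08682, 2020.

[6] Y. Zhuang, K. Yang, and X. Chen, "Adaptive requesting in decentralized edge networks via non-stationary bandits," arXiv:2601.08760, 2026.

[7] X. Wang, J. Zhang, X. Cheng, and Y. Zhao, "Regret for age-of-information scheduling under non-stationary channels," arXiv:2611.39560, 2026.

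[8] S. Bubeck and T. Budzinski, "Coordination without communication: Optimal regret in two players multi-armed bandits," arXiv:2002.07596, 2020.

[9] A. Liu and M. Sellke, "The Pareto frontier of instance-dependent guarantees in multi-player multi-armed bandits with no communication," arXiv:2202.09653, 2022.

[10] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *NeurIPS*, 2019.

[11] R. Impagliazzo, R. Lei, T. Pitassi, and J. Sorrell, "Reproducibility in learning," in *STOC*, 2022.

[12] H. Esfandiari, A. Kalavasis, A. Karbasi, A. Krause, V. Mirrokni, and G. Velegkas, "Replicable bandits," arXiv:2210.01898, 2022.

[13] J. Komiyama, S. Ito, Y. Yoshida, and S. Koshino, "Replicability is asymptotically free in multi-armed bandits," arXiv:2402.07391, 2024.

[14] R. Deb and A. Banerjee, "The cost of replicability in stochastic bandits," arXiv:2612.00944, 2026.
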